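# STRICT FEASIBILITY AND THE SIZE OF $\mathscr L^1$-MARTINGALES IN STOCHASTIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

The loss of feasibility margin caused by lack of foresight is determined for multistage stochastic programs whose feasible sets are compact, convex and uniformly bounded, and form a nonanticipative multifunction. Suppose each feasible set contains a Euclidean ball of radius $r$ whose center may depend on the future but has norm at most $R$, where $R\ge r/2$. Then some nonanticipative decision rule is feasible with margin $(r/2)\exp(\frac12-2R^2/r^2)$, and no larger margin can be guaranteed independently of the number of stages and the dimensions. Under the other hypotheses of the Rockafellar–Wets multiplier theorem, strict feasibility can therefore be checked scenario by scenario, and the martingale multipliers obey a sharp bound that does not involve the horizon. The best margin depending on $r$ and the dimensions alone is also found. For the norms arising as finite-dimensional quotients of a given Banach space, a positive margin independent of horizon and dimensions exists for every $R$ exactly when the space is superreflexive.

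## 1. Introduction

Consider a decision maker who, at each stage $k=1,\dots,N$, observes $\xi_k$ and then commits himself to a vector $x_k\in\mathbf R^{n_k}$. The whole sequence $x=(x_1,\dots,x_N)\in\mathbf R^n$ must lie in a compact convex set $D(\xi)$, where $\xi=(\xi_1,\dots,\xi_N)$. These sets are uniformly bounded. Rockafellar and Wets [1] call $D$ *nonanticipative* if the projection of $D(\xi)$ on the first $k$ decisions is always known at stage $k$. A start that looks feasible can then be completed, whatever happens later.

The main theorem of [1] attaches to such a problem, when the cost is convex and summably bounded, a system of prices forming an $\mathscr L^1$-martingale. It needs one more hypothesis, *strict feasibility*: there must be a nonanticipative decision rule $\tilde x$ and a margin $\varepsilon>0$ with
$$\tilde x(\xi)+\varepsilon B\subset D(\xi)\quad\text{a.s.},$$
where $B$ is the unit ball. This hypothesis ties the scenarios together, and the number $\varepsilon$ controls the size of the prices.

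Suppose we know only that each $D(\xi)$ contains *some* ball of radius $r$. A prophet, who sees $\xi$ at the outset, can then keep a margin $r$. How much of it can be kept without foresight? Each decision has to be made before the position of the ball is known, so one expects to lose a fraction of the margin at every stage. If nothing more is assumed this is what happens, and the best guarantee is
$$\frac{r}{(n_1+1)\cdots(n_{N-1}+1)}\tag{1.1}$$
(Theorem 2).

Our main result is that, in the Euclidean norm, the total loss is bounded once the prophet's centers are bounded. Define
$$\psi(R)=\begin{cases}1-R,&0\le R\le \frac12,\\[2pt] \frac12\exp\left(\frac12-2R^2\right),&R\ge\frac12.\end{cases}\tag{1.2}$$
If $D$ is nonanticipative and the centers have norm at most $R$, the margin $r\psi(R/r)$ can be attained by an explicit rule that makes no use of the probability distribution. Among guarantees valid for all horizons and dimensions, this one is best possible for every $r$ and $R$ (Theorem 1). The extremal problems are elementary: one bets on a fair coin and may never stake more than one owns.

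When the sets $D(\xi)$ lie in $\beta B$ we may take $R=\beta-r$. For $\beta/r=2,3,4$ the fraction of the prophet's margin that can be guaranteed is thus about $0.11$, $2.8\cdot10^{-4}$ and $1.3\cdot10^{-8}$. For convex costs with values in $[0,1]$ on $D$, the reciprocal of the guaranteed margin is the exact worst-case $\mathscr L^1$-norm of the price system (Theorem 3).

The choice of norm matters. In the maximum norm there is no horizon-free guarantee, even for $\beta=2r$. Section 5 shows that the dividing line is superreflexivity.

Strict feasibility is assumed in [1] and in its sequel [2]. Pennanen and Perkkiö [3] (see also [4]) relax the boundedness assumptions and admit relative interiors, but they too postulate a nonanticipative point with room around it. We know of no earlier estimate of the margin from data on the individual scenarios, beyond the obvious bound $r-R$.

Several ingredients of our proofs are classical. The estimate for successive projections in Lemma 1 comes from the theory of Moreau's sweeping process (see [5, 6]) and is a relative of the perceptron bound [7]. The proof of (1.1) iterates the Minkowski–Radon inequality for the centroid (see [8]). Section 5 rests on theorems of James, Pisier and Dvoretzky, and is similar in spirit to the characterization of online learnability by uniform convexity in [9]. The closest geometric problem is the chasing of nested convex bodies [10, 11]. There a player may change all coordinates at a price, whereas here a coordinate once chosen is never changed. Lemma 2 is the link between the two problems.

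## 2. Formulation

A. *The probability space.* As in [1], $\Xi$ is a Borel subset of a Euclidean space, with Borel projections on the first $k$ observations, and $\sigma$ is a Borel probability measure on $\Xi$. We write $\mathcal F_k$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_k$ and the null sets. Relations between functions of $\xi$ are understood to hold almost surely, and the argument $\xi$ is often omitted.

B. *Recourse functions and price systems.* Let $P_kx=(x_1,\dots,x_k)$. The space $\mathcal N_\infty$ consists of the essentially bounded functions $x:\Xi\to\mathbf R^n$ such that each $x_k$ is $\mathcal F_k$-measurable. The space $\mathcal M_1$ of *$\mathscr L^1$-martingales* consists of the summable functions $p:\Xi\to\mathbf R^n$ with $\mathbf E\{p_k\mid\mathcal F_k\}=0$ for all $k$. Thus $\mathbf E\{p\cdot x\}=0$ for $p\in\mathcal M_1$ and $x\in\mathcal N_\infty$.

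C. *Nonanticipative feasibility.* Throughout the paper, *$D$ is a measurable, uniformly bounded multifunction with nonempty compact convex values in $\mathbf R^n$.* It is *nonanticipative* if, for each $k$, the set $D_k=P_kD$ depends only on $\xi_1,\dots,\xi_k$. Then $D_k$ is $\mathcal F_k$-measurable.

It is convenient to use the cylinders $Z_k=\{x\in\mathbf R^n\mid P_kx\in D_k\}$, which satisfy
$$\mathbf R^n=Z_0\supset Z_1\supset\dots\supset Z_N=D.$$
For $h>0$ put
$$Z_k^h=\{c\mid c+hB\subset Z_k\}.\tag{2.1}$$
These sets are closed and convex, and they decrease with $k$. Being a countable intersection of translates of $Z_k$, the multifunction $Z_k^h$ is $\mathcal F_k$-measurable. We use without further comment the standard facts that countable intersections, fibers and nearest points of measurable closed-convex-valued multifunctions are measurable [12, Chapter 14].

D. *The margin.* The *margin* of $D$ is
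$$m(D)=\sup\{\varepsilon\ge0\mid x+\varepsilon B\subset D\ \text{ for some }x\in\mathcal N_\infty\}.\tag{2.2}$$
Strict feasibility means that $m(D)>0$. The Euclidean norm is denoted by $|\cdot|$, and $B$ is its unit ball unless another norm $\|\cdot\|$ is specified.

We say that $D$ *satisfies condition $(r,R)$* if almost every $D(\xi)$ contains a ball of radius $r$ whose center has norm at most $R$. Nothing is assumed about the way the center depends on $\xi$.

E. *The multistage stochastic program.* Let $f$ be a normal convex integrand with $\operatorname{dom}f(\xi,\cdot)=D(\xi)$, and let $f^*(\xi,\cdot)$ be the conjugate of $f(\xi,\cdot)$. The program and its dual are

P  find $\inf\mathbf E\{f(\xi,x(\xi))\}$ over $x\in\mathcal N_\infty$,

P\*  find $\sup-\mathbf E\{f^*(\xi,p(\xi))\}$ over $p\in\mathcal M_1$.

Theorem 2 of [1] states the following. *If $D$ is nonanticipative, $m(D)>0$, and $|f(\xi,\cdot)|$ is bounded on $D(\xi)$ by a summable function of $\xi$, then both problems are solvable and* $\min\mathrm P=\max\mathrm P^*$.

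## 3. The margin of feasibility

The decision maker will keep, next to his actual decisions, a provisional center which he is free to revise. The first lemma bounds the total amount of revision. The second shows what the revisions cost in margin. The third provides the examples.

The first lemma is known [5, 6]; we include its short proof.

**Lemma 1.** *Let $K_1,\dots,K_N$ be closed convex subsets of a Euclidean space, all containing the ball $c+hB$, where $h>0$. Let $c^0=0$, and let $c^k$ be the point of $K_k$ nearest to $c^{k-1}$. Then*
$$\sum_{k=1}^N|c^k-c^{k-1}|\le\frac{(|c|^2-h^2)^+}{2h}.\tag{3.1}$$

**Proof.** Suppose $\delta_k=|c^k-c^{k-1}|>0$. The unit vector $u=(c^{k-1}-c^k)/\delta_k$ is an outer normal to $K_k$ at $c^k$. Since $c+hu\in K_k$, we have $u\cdot(c^k-c)\ge h$. Therefore $|c^k-c|\ge h$, and
$$|c^{k-1}-c|^2=|c^k-c|^2+2\delta_k\,u\cdot(c^k-c)+\delta_k^2\ge|c^k-c|^2+2h\delta_k.$$
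Add these inequalities up to the last $k$ with $\delta_k>0$. If there is no such $k$, there is nothing to prove. ∎

**Lemma 2.** *Let $\mathbf R^n$ carry any norm, let $D$ be nonanticipative, and let $h>0$. Suppose that $c^k$ is an $\mathcal F_k$-measurable selection of $Z_k^h$ for $k=1,\dots,N$. Put*
$$\delta_k=\|c^k-c^{k-1}\|,\qquad \eta_1=1,\qquad \eta_k=\frac{h}{h+\delta_k}\,\eta_{k-1}\quad(k\ge2).$$
*Then there exists $x\in\mathcal N_\infty$ with $x\in\eta_Nc^N+(1-\eta_N)D$. In particular,*
$$x+h\exp\Big(-\frac1h\sum_{k=2}^N\delta_k\Big)B\subset D.\tag{3.2}$$

**Proof.** Consider the compact convex sets
$$A_k=\eta_kP_kc^k+(1-\eta_k)D_k\subset D_k.\tag{3.3}$$
The multifunction $A_k$ is $\mathcal F_k$-measurable. We claim that for $k\ge2$
$$A_{k-1}\subset P_{k-1}A_k=\eta_kP_{k-1}c^k+(1-\eta_k)D_{k-1}.\tag{3.4}$$
If $\delta_k=0$, the two sides coincide. Otherwise let
$$e=c^{k-1}+\frac h{\delta_k}(c^{k-1}-c^k),\qquad\gamma=\frac h{h+\delta_k}.$$
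Then $e\in c^{k-1}+hB\subset Z_{k-1}$, and $c^{k-1}=\gamma c^k+(1-\gamma)e$. Substituting this in the definition of $A_{k-1}$ gives
$$A_{k-1}\subset\gamma\eta_{k-1}P_{k-1}c^k+(1-\gamma)\eta_{k-1}D_{k-1}+(1-\eta_{k-1})D_{k-1}.$$
Since $D_{k-1}$ is convex and $\gamma\eta_{k-1}=\eta_k$, this is (3.4).

Now put $x_1=P_1c^1$. Given $(x_1,\dots,x_{k-1})\in A_{k-1}$, let $x_k$ be the vector of least Euclidean norm with $(x_1,\dots,x_k)\in A_k$. It exists by (3.4), and it is $\mathcal F_k$-measurable. The resulting function $x$ lies in $A_N\subset D$, so it belongs to $\mathcal N_\infty$.

Since $c^N+hB\subset D$, convexity gives $x+\eta_NhB\subset D$. Finally $h/(h+\delta_k)\ge e^{-\delta_k/h}$, which yields (3.2). ∎

Our examples all describe a gambler with initial capital $w>0$. At stage $k$ he is shown a finite list $L_k$ of linear forms in $x_k$ whose sum is zero. The list may depend on past observations. For $k<N$, the observation $\xi_{k+1}$ draws one member $l_k$ of the list, all members being equally likely. The first observation is trivial. The gambler's capital is
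$$W_k(x)=w+\sum_{j\le k}l_j(x_j),\qquad k=0,\dots,N-1,$$
and he may never risk ruin. With $V$ a Euclidean ball or a coordinate cube centered at the origin, we set
$$D(\xi)=\{x\in V\mid W_{k-1}(x)+l(x_k)\ge0\ \text{ for all }l\in L_k,\ k=1,\dots,N\}.\tag{3.5}$$

**Lemma 3.** *The multifunction (3.5) is nonanticipative. Let $\mathbf R^n$ carry any norm, and suppose that each of the forms*
$$x\mapsto\sum_{j<N}l_j(x_j)+l(x_N),\qquad l\in L_N,\tag{3.6}$$
*has dual norm at least $\Lambda>0$ in every scenario. Then $m(D)\le w/\Lambda$.*

**Proof.** A point $(x_1,\dots,x_k)$ of $D_k$ satisfies the inequalities of the first $k$ stages, and its continuation by zeros lies in $V$. Conversely, if these two conditions hold, the continuation by zeros lies in $D$, because the capital stays constant and nonnegative after stage $k$. Both conditions are known at stage $k$, so $D$ is nonanticipative.

Suppose $x\in\mathcal N_\infty$ and $x+\varepsilon B\subset D$. Then $W_{N-1}(x)+l(x_N)\ge\varepsilon\Lambda$ for every $l\in L_N$. Averaging over $l$ gives $W_{N-1}(x)\ge\varepsilon\Lambda$. But $\mathbf E\{l_j(x_j)\mid\mathcal F_j\}=0$ for $j<N$, so $\mathbf E\{W_{N-1}(x)\}=w$. ∎

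We can now prove the main result. The function $\psi$ is given by (1.2).

**Theorem 1.** *Let $\mathbf R^n$ carry the Euclidean norm, and let $r>0$.*

(a) *Suppose $D$ is nonanticipative and almost every $D(\xi)$ contains a ball of radius $r$. Let $R(\xi)$ be the least norm of the center of such a ball. Then there exists $x\in\mathcal N_\infty$, constructed from $D$ and $r$ alone, such that*
$$x(\xi)+r\psi\big(R(\xi)/r\big)B\subset D(\xi)\quad\text{a.s.}\tag{3.7}$$
*In particular, condition $(r,R)$ implies $m(D)\ge r\psi(R/r)$.*

(b) *For every $R>0$, the infimum of $m(D)$ over all $N$, all dimensions, and all nonanticipative $D$ satisfying condition $(r,R)$ equals $r\psi(R/r)$. The infimum is unchanged if we require that $\Xi$ be finite, that all decisions be scalar, and that $D(\xi)\subset(R+r)B$.*

**Proof.** By scaling we may assume $r=1$.

(a) Take $h=\frac12$. Let $c^0=0$, and let $c^k$ be the point of $Z_k^{1/2}$ nearest to $c^{k-1}$. Then $c^k$ is $\mathcal F_k$-measurable. Let $x$ be the function supplied by Lemma 2.

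Fix $\xi$, and choose $c$ with $c+B\subset D(\xi)$ and $|c|=R(\xi)$. Every set $Z_k^{1/2}(\xi)$ contains $c+\frac12B$.

If $R(\xi)\le\frac12$, all these sets contain the origin. Then $c^k=0$ and $\eta_k=1$ for all $k$, so $x(\xi)=0$. This gives (3.7), because $(1-R(\xi))B\subset c+B$.

If $R(\xi)>\frac12$, Lemma 1 gives $\sum_k\delta_k\le R(\xi)^2-\frac14$. By (3.2), the set $D(\xi)$ contains the ball about $x(\xi)$ of radius
$$\tfrac12\exp\big(-2(R(\xi)^2-\tfrac14)\big)=\psi(R(\xi)).$$
The last assertion of (a) follows because $\psi$ is decreasing.

(b) We first exhibit an increasing, continuously differentiable function $G$ on $[0,1]$ such that
$$G(v)\ge\sqrt v,\qquad\int_0^1G'(v)^2\,dv=R^2,\qquad G(0)=\psi(R).\tag{3.8}$$
If $R\le\frac12$, take $G(v)=1-R+Rv$. The inequality in (3.8) holds because
$$G(t^2)-t=(1-t)(1-R-Rt)\ge0\qquad(0\le t\le1).$$
If $R>\frac12$, let $v_0=\exp(1-4R^2)$ and take
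$$G(v)=\frac{v_0+v}{2\sqrt{v_0}}\quad(v\le v_0),\qquad G(v)=\sqrt v\quad(v\ge v_0).$$
Then $G(0)=\frac12\sqrt{v_0}=\psi(R)$, and the integral in (3.8) equals $\frac14+\frac14\log(1/v_0)=R^2$. In both cases let $M=\max G'$.

Apply (3.5) with scalar decisions, $L_k=\{x_k,-x_k\}$, $V=(R+1)B$ and
$$w=\sqrt N\,\psi(R)+2M/\sqrt N.\tag{3.9}$$
Here $l_k(x_k)=s_kx_k$, where $s_1,\dots,s_{N-1}$ are independent fair signs, and the constraints of stage $k$ read
$$|x_k|\le W_{k-1}(x)=w+s_1x_1+\dots+s_{k-1}x_{k-1}.$$
The two linear forms involved have norm $\sqrt k$. Hence a ball $c+B$ satisfies these constraints if $W_{k-1}(c)-|c_k|\ge\sqrt k$.

Put
$$\gamma_k=\sqrt N\,\big[G(k/N)-G((k-1)/N)\big],$$
so that $0\le\gamma_k\le M/\sqrt N$. The prophet's center is $c_k=s_k\gamma_k$ for $k<N$, with $c_N=0$. By the Cauchy–Schwarz inequality and (3.8),
$$|c|^2\le\sum_k\gamma_k^2\le\int_0^1G'(v)^2\,dv=R^2,$$
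so $c+B\subset V$. Moreover,
$$W_{k-1}(c)-|c_k|\ge w+\sum_{j\le k}\gamma_j-2\gamma_k\ge\sqrt N\,G(k/N)\ge\sqrt k.$$
Thus $D$ satisfies condition $(1,R)$. Lemma 3 with $\Lambda=\sqrt N$ shows that $D$ is nonanticipative and that
$$m(D)\le\psi(R)+2M/N.$$
Let $N\to\infty$ and compare with (a). ∎

The rule in (a) uses at stage $k$ only the sets $D_1,\dots,D_k$, so it also applies over an infinite horizon. Suppose $D(\xi)$ is a closed convex subset of the ball $\beta B$ in $\ell^2$ and contains a ball of radius $r$. Suppose also that the stages are finite-dimensional and each $P_kD$ is $\mathcal F_k$-measurable. The rule produces one nonanticipative sequence $x$ with $P_k(x+\varepsilon B)\subset P_kD$ for all $k$, where $\varepsilon=r\psi(\beta/r-1)$. Since $D(\xi)$ is weakly compact, it follows that $x+\varepsilon B\subset D$.

We turn to the guarantee that is available when the centers are not restricted.

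**Theorem 2.** *Let $D$ be nonanticipative, and put $\eta=[(n_1+1)\cdots(n_{N-1}+1)]^{-1}$. For every measurable selection $c$ of $D$ there exists $x\in\mathcal N_\infty$ with*
$$x\in\eta c+(1-\eta)D.\tag{3.10}$$
*Consequently, in any norm, if almost every $D(\xi)$ contains a ball of radius $r$, then $m(D)\ge\eta r$. For every choice of $N$ and of the dimensions, the factor $\eta$ is best possible in the Euclidean norm.*

**Proof.** Let $F$ be a nonempty compact convex set of dimension at most $d$, and let $\gamma=1/(d+1)$. By the Minkowski–Radon inequality [8], the centroid $g$ of $F$ satisfies
$$g\in\gamma z+(1-\gamma)F\quad\text{for all }z\in F.\tag{3.11}$$
It is enough to test (3.11) on a countable dense subset of $F$. So when $F$ is a measurable multifunction, a point $g$ with this property can be selected measurably.

Put $\gamma_k=1/(n_k+1)$ and $\eta_k=\gamma_1\cdots\gamma_k$. We choose $\mathcal F_k$-measurable vectors $x_k$, for $k<N$, so that $x^k=(x_1,\dots,x_k)$ satisfies
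$$x^k\in\eta_ky+(1-\eta_k)D_k\quad\text{for all }y\in D_k.\tag{3.12}$$
For $k=0$ this is vacuous. Given $x^{k-1}$, the fiber $F=\{z\in D_k\mid P_{k-1}z=x^{k-1}\}$ is nonempty, $\mathcal F_k$-measurable, and of dimension at most $n_k$. Let $x^k$ be a point of $F$ satisfying (3.11) with $\gamma=\gamma_k$.

If $y\in D_k$, the induction hypothesis applied to $P_{k-1}y$ gives $y'\in D_k$ such that $z=\eta_{k-1}y+(1-\eta_{k-1})y'$ belongs to $F$. Then
$$x^k\in\gamma_kz+(1-\gamma_k)D_k\subset\eta_ky+(1-\eta_k)D_k,$$
which is (3.12).

At the last stage $\xi$ is known. By (3.12) with $y=P_{N-1}c$, we can select $x_N$ measurably so that (3.10) holds. Choosing $c$ with $c+rB\subset D$ gives $x+\eta rB\subset D$.

For sharpness, use (3.5) with $w=1$. For $k<N$ let $L_k$ consist of the forms $v\cdot x_k$, where $v$ runs through $n_k+1$ unit vectors with mutual inner products $-1/n_k$. Let $L_N$ consist of one form of norm $\tau$ and its negative. The forms (3.6) have norm $\Lambda=(N-1+\tau^2)^{1/2}$, so $m(D)\le1/\Lambda$.

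Fix $\theta\in(0,1)$. Let $v_k$ be the vector drawn after stage $k$, and define recursively
$$c_k=\theta n_kW_{k-1}(c)\,v_k\quad(k<N),\qquad c_N=0.$$
Then $W_k(c)=(1+\theta n_k)W_{k-1}(c)$, and every inequality of the stages $k<N$ holds at $c$ with slack at least $1-\theta$. If $\tau$ and $V$ are large enough, $D(\xi)$ therefore contains the ball about $c$ of radius
$$r=\Lambda^{-1}\prod_{k<N}(1+\theta n_k).$$
Hence $m(D)\le r\prod_{k<N}(1+\theta n_k)^{-1}$. Let $\theta\to1$. ∎

Theorems 1 and 2 are each sharp in their own parameters. We do not determine the best margin when $R$ and the dimensions are prescribed together.

## 4. The size of the multipliers

The preceding results let us replace strict feasibility in the theorem of [1] by a condition on the individual scenarios. They also give the exact worst-case size of the prices. We normalize the cost to be nonnegative, which can be done by adding a summable function of $\xi$.

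**Theorem 3.** *Let $0<r<\beta$. Consider the program* P, *where $f$ is a normal convex integrand whose domain $D$ is closed-valued, nonanticipative, and contained in the Euclidean ball $\beta B$. Suppose that $0\le f(\xi,\cdot)\le\mu(\xi)$ on $D(\xi)$ with $\mu$ summable, and that almost every $D(\xi)$ contains a Euclidean ball of radius $r$. Then* P *and* P\* *are solvable,* $\min\mathrm P=\max\mathrm P^*$, *and every solution $p$ of* P\* *satisfies*
$$\mathbf E\{|p|\}\le\frac{\mathbf E\{\mu\}}{r\,\psi(\beta/r-1)}.\tag{4.1}$$
*For given $r$ and $\beta$ the constant is best possible over all horizons. This remains so for programs with $\mu=1$, finitely many scenarios, scalar decisions and a unique dual solution.*

**Proof.** A ball of radius $r$ inside $\beta B$ has a center of norm at most $\beta-r$. By Theorem 1 there exists $\tilde x\in\mathcal N_\infty$ with $\tilde x+\varepsilon B\subset D$, where $\varepsilon=r\psi(\beta/r-1)$. The theorem quoted in Section 2.E now gives solvability and the equality of the optimal values.

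Let $p$ solve P\*. Taking the supremum that defines $f^*$ over $\tilde x+\varepsilon B$ only, we get
$$f^*(\xi,p)\ge p\cdot\tilde x+\varepsilon|p|-\mu.$$
Since $\mathbf E\{p\cdot\tilde x\}=0$ and $\mathbf E\{f^*(\xi,p)\}=-\min\mathrm P\le0$, inequality (4.1) follows.

For sharpness, assume $r=1$ and take the multifunction in the proof of Theorem 1(b), with $R=\beta-1$ and $w$ given by (3.9). Put $w'=(1+1/N)w$ and
$$f(\xi,x)=\big(1-W_{N-1}(x)/w'\big)^+\quad\text{for }x\in D(\xi),$$
with $f=+\infty$ elsewhere. Since $W_{N-1}\ge0$ on $D$, we have $0\le f\le1$ there. For $x\in\mathcal N_\infty$,
$$\mathbf E\{f(\xi,x)\}\ge1-\mathbf E\{W_{N-1}(x)\}/w'=1-w/w',$$
with equality for $x=0$. So $x=0$ is optimal.

If $p$ solves P\*, then $\mathbf E\{f(\xi,0)+f^*(\xi,p)\}=0$, and hence $p(\xi)\in\partial f(\xi,0)$. The origin is interior to $D(\xi)$, and $f(\xi,\cdot)$ is affine near it. The dual solution is therefore unique:
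$$p=-(s_1,\dots,s_{N-1},0)/w'.$$
Its norm is $\sqrt{N-1}/w'$, which tends to $1/\psi(\beta-1)$ as $N\to\infty$. ∎

## 5. Other norms

Theorem 1 has no analogue in the maximum norm. Take (3.5) with scalar decisions, $L_k=\{x_k,-x_k\}$, $w=2$ and $V=[-2,2]^N$. The forms of stage $k$ have dual norm $k$. At the point $c=(s_1,\dots,s_{N-1},0)$ the corresponding inequalities have slack at least $k$. Thus $D(\xi)$ lies in the ball of radius 2 and contains a ball of radius 1, yet $m(D)\le2/N$ by Lemma 3.

To describe the norms that do admit a guarantee, let $X$ be an infinite-dimensional real Banach space. We consider decision spaces $(\mathbf R^n,\|\cdot\|)$ that are isometric to quotients of $X$, with any choice of linear coordinates and any division into stages. Let $\psi_X(R)$ be the infimum of $m(D)$ over all such spaces and all nonanticipative $D$ satisfying condition $(1,R)$. Balls and margins are measured in $\|\cdot\|$.

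We need three known results.

(i) (Dvoretzky [13], applied to $X^*$.) For every $N$ and $\alpha>1$, the space $X$ has a quotient $(\mathbf R^N,\|\cdot\|)$ with $|x|\le\|x\|\le\alpha|x|$.

(ii) (Pisier [14].) If $X$ is superreflexive, there exist $q\ge2$, $\kappa>0$, $A\ge1$ and a norm with $\|x\|\le\|x\|_0\le A\|x\|$ such that
$$\Big\|\frac{x+y}2\Big\|_0^q+\kappa\Big\|\frac{x-y}2\Big\|_0^q\le\frac{\|x\|_0^q+\|y\|_0^q}2.\tag{5.1}$$

(iii) (James [15]; see also [16, Chapter 11].) If $X$ is not superreflexive, then for every $\theta\in(0,1)$ and every $J$ there exist $z_0,\dots,z_J$ in the unit ball of $X$ and $g_0,\dots,g_J$ in the unit ball of $X^*$ such that $g_i(z_j)=\theta$ for $i\le j$ and $g_i(z_j)=0$ for $i>j$.

**Theorem 4.** *Let $X$ be an infinite-dimensional real Banach space, and let $R>0$.*

(a) *We have $\psi_X(R)\le\psi(R)$, with equality when $X$ is a Hilbert space.*

(b) *If $X$ is superreflexive and $q$ is as in* (ii), *then $\psi_X(R)\ge\frac12\exp(-CR^q)$, where $C$ does not depend on $R$.*

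(c) *If $X$ is not superreflexive, then $\psi_X(R)=0$ for $R>4$.*

**Proof.** (a) Take the example of Theorem 1(b) with $R/\alpha$ in place of $R$, and give $\mathbf R^N$ the norm in (i). The example satisfies condition $(1,R)$ for this norm, and its margin is at most $\alpha$ times its Euclidean margin. Letting $N\to\infty$ gives $\psi_X(R)\le\alpha\psi(R/\alpha)$. Now let $\alpha\to1$.

Quotients of a Hilbert space are Euclidean, and the proof of Theorem 1(a) does not use orthogonality of the stages. This gives the equality.

(b) The inequalities in (ii) pass to quotient norms, as one sees by choosing nearly minimal representatives. Let $D$ be nonanticipative and satisfy condition $(1,R)$. Put $c^0=0$. If $c^{k-1}\in Z_k^{1/2}$, let $c^k=c^{k-1}$. Otherwise let $c^k$ be the point of $Z_k^1$ with least norm $\|\cdot\|_0$. Then $c^k$ is an $\mathcal F_k$-measurable selection of $Z_k^{1/2}$, and $\|c^k\|_0\le AR$.

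Suppose $c^k\ne c^{k-1}$. Then $\delta_k=\|c^k-c^{k-1}\|>\frac12$, since otherwise $c^{k-1}+\frac12B\subset c^k+B\subset Z_k$. Also, $c^{k-1}$ is the point of least norm $\|\cdot\|_0$ in $Z_j^1$ for some $j<k$, and this convex set contains $c^k$. So the midpoint of $c^{k-1}$ and $c^k$ has norm at least $\|c^{k-1}\|_0$, and (5.1) yields
$$\|c^k\|_0^q-\|c^{k-1}\|_0^q\ge2\kappa(\delta_k/2)^q\ge4^{1-q}\kappa\,\delta_k.$$
Summing gives $\sum_k\delta_k\le4^{q-1}(AR)^q/\kappa$. Lemma 2 with $h=\frac12$ completes the proof.

(c) Apply (iii) with $\theta=4/R$ and $J=2^N$. For $k=1,\dots,N$, divide $\{0,\dots,J-1\}$ into $2^{k-1}$ intervals of equal length, called the intervals of level $k$. For such an interval $I=[i,i+2d)$, put
$$a_I=2g_{i+d}-g_i-g_{i+2d}.$$
Then $\|a_I\|\le4$. For $j\in I$, we have $a_I(z_j)=\theta$ if $j$ lies in the right half of $I$, and $a_I(z_j)=-\theta$ if it lies in the left half.

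The $g_i$ are linearly independent, and $g_{i+d}$ occurs in no other $a_{I'}$ of the same or a lower level. Hence the $a_I$ are linearly independent. The map $\pi z=(a_I(z))_I$ therefore takes $X$ onto $\mathbf R^{J-1}$, and we give the latter the quotient norm. Each coordinate form $x\mapsto x_I$ has dual norm at most 4. Let the decision of stage $k$ consist of the coordinates $x_I$ of level $k$.

Let $I_1$ be the whole interval. Let $I_{k+1}$ be the right or left half of $I_k$ according as the fair sign $s_k$ is $+1$ or $-1$. Apply (3.5) with $L_k=\{x_{I_k},-x_{I_k}\}$, $l_k=s_kx_{I_k}$ and $w=8$.

Choose $j\in I_N$ and put $c=R\pi z_j$. Then $\|c\|\le R$, $c_{I_k}=4s_k$ for $k<N$, and $|c_{I_N}|=4$. Hence
$$W_{k-1}(c)-|c_{I_k}|=8+4(k-1)-4=4k,$$
while the forms of stage $k$ have dual norm at most $4k$. If the cube $V$ is large enough, $D$ satisfies condition $(1,R)$.

Each form (3.6) takes the value $\theta N$ at $\pi z_j$ for one of the two points $j$ of $I_N$, and $\|\pi z_j\|\le1$. Lemma 3 therefore gives $m(D)\le8/(\theta N)=2R/N$. Let $N\to\infty$. ∎

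**Corollary.** *Let $X=\ell^t$ with $1<t<\infty$. For large $R$, the quantity $\log(1/\psi_X(R))$ lies between two positive multiples of $R^{\max(t,2)}$.*

**Proof.** The usual norm of $\ell^t$ satisfies (5.1) with $q=\max(t,2)$; see [17]. Thus Theorem 4(b) gives the upper bound. For $t\le2$ the lower bound follows from Theorem 4(a).

For $t>2$, use (3.5) in $\ell^t_N$ with $\lambda=\frac32$, $L_k=\{\lambda^kx_k,-\lambda^kx_k\}$, $w=9$ and $V$ large. The forms of stage $k$ have dual norm between $\lambda^k$ and $3\lambda^k$. At the point $c=3(s_1,\dots,s_{N-1},0)$ the corresponding inequalities have slack at least
$$9+3\Big(\sum_{j=1}^{k-1}\lambda^j-\lambda^k\Big)=3\lambda^k.$$
So condition $(1,3N^{1/t})$ holds, and Lemma 3 gives $\psi_X(3N^{1/t})\le9\lambda^{-N}$. Since $\psi_X$ is nonincreasing, the lower bound follows. ∎
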